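# A Sharp Noise Threshold for Naive Coordinate Descent on SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent is the standard way to fit the lasso. It is not used in its plain form for Sorted L-One Penalized Estimation (SLOPE), because it can get stuck at a point that is not a solution. We ask how far from the solution such a point can be, and find a sharp threshold in the Gaussian linear model. For every design with bounded condition number, we give an explicit critical scale for the Benjamini–Hochberg weights. Below this scale, whatever the signal, all stuck points are with high probability optimal up to an error polylogarithmic in the number of features $p$. Above it, there are signals for which the error is polynomial in $p$, and it can reach order $p\log p$. We also obtain a threshold for sparse regression with $p\gg n$. For orthogonal designs, the two extreme stuck points select the same features as the step-up and step-down procedures.

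## 1 INTRODUCTION

In this paper we determine when ordinary coordinate descent comes close to solving SLOPE (Bogdan et al., 2013, 2015). Given a design $X\in\mathbb R^{n\times p}$, a response $y$, and weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, this is the problem

$$
\min_{\beta\in\mathbb R^p}P(\beta)=\tfrac12\|y-X\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{i=1}^p\lambda_i|\beta|_{(i)},\tag{1}
$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$ are the sorted magnitudes of the coefficients.

Since $J$ is not separable, the convergence theory of Tseng (2001) does not apply. Larsson et al. (2023, Figure 1) exhibit a two-dimensional instance in which coordinate descent halts at a suboptimal point with tied coefficients. They propose a hybrid of cluster updates and proximal gradient steps, which now underlies several SLOPE packages (Larsson et al., 2025). Similar repairs exist for the fused lasso (Friedman et al., 2007), and general nonseparable penalties can be dualized (Fercoq and Bianchi, 2019) or smoothed (Chorobura and Necoara, 2024). All of this work changes the algorithm. We ask how much is lost by leaving it unchanged.

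In the spirit of smoothed analysis (Spielman and Teng, 2004), we let the design and the signal be fixed and the noise be Gaussian. The gaps between the weights tie coefficients together, while the noise pulls them apart. We show that the balance tips at an explicit scale, determined by the standard errors of least squares. For an orthonormal design and a fixed nominal false discovery rate, this scale is asymptotically the noise level itself, which is also the scale prescribed for false discovery rate control.

We know of no earlier analysis of the quality of these stuck points. The closest results concern the exact solution. Bogdan et al. (2013) locate its support between the step-down and step-up rejection sets for orthogonal designs. Hu and Lu (2019) show that the proximal operator of $J$ is separable up to a squared error $o(p)$, and apply this to independent Gaussian designs. Bogdan et al. (2022) give conditions under which the solution recovers the clusters of the signal. Our upper bound holds for all stuck points at once, for fixed correlated designs, and with polylogarithmic error.

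**Notation.** Let $\beta^*$ solve (1), let $G=X^TX$, and let $g=X^T(y-X\beta)$ for the point $\beta$ under discussion. Write $T_k(x)=\sum_{i\le k}|x|_{(i)}$. A *cluster* of $\beta$ is a maximal set of coordinates of equal magnitude. It has *ranks* $[a,b]$ if it occupies positions $a,\dots,b$ in the sorted order. For a standard normal $Z$, define $t(x)$ by $\mathbb P(|Z|>t(x))=x$. The positive constants $c$ and $C$ may change from line to line.

## 2 WHERE COORDINATE DESCENT GETS STUCK

We first describe the points at which the algorithm stops (Section 2.1). We then bound their suboptimality for general weights (Section 2.2), and show that the resulting condition is sharp for the Benjamini–Hochberg sequence (Section 2.3).

### 2.1 Stuck Points

*Naive coordinate descent* cycles through the coordinates and minimizes $P$ exactly in each. Call $\beta$ *stuck* if no change of a single coordinate decreases $P$, and let

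$$
\Delta=\sup\{P(\beta)-P(\beta^*):\beta\text{ is stuck}\}.
$$

Suppose that $X$ has no zero column. Each step then decreases $P$ by at least a constant times its squared length, so the steps tend to zero. By continuity of $P$, every limit point is stuck. Conversely, every stuck point is a fixed point. Hence $\Delta$ is the limiting error of the algorithm from its worst initialization. It also controls the distance to the solution, since

$$
\tfrac12\|X(\beta-\beta^*)\|^2\le P(\beta)-P(\beta^*).\tag{2}
$$

**Lemma 2.1.** *A point $\beta$ is stuck if and only if, for every coordinate $j$, with $[a,b]$ the ranks of its cluster,*

$$
\lambda_b\le\operatorname{sign}(\beta_j)g_j\le\lambda_a\ \text{ if }\beta_j\ne0,\qquad |g_j|\le\lambda_a\ \text{ if }\beta_j=0.
$$

Indeed, a small increase of $|\beta_j|$ gives it rank $a$, and a small decrease gives it rank $b$. The conditions say that both directional derivatives are nonnegative.

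### 2.2 General Weights

From now on, $y=X\beta^0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$. When $G$ is invertible, let $\xi=G^{-1}X^T\varepsilon$ be the error of least squares, and let $\Xi(k)=\mathbb E\,T_k(\xi)$.

**Theorem 2.2.** *For every $\kappa\ge1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $p\ge C$, that $G$ has condition number at most $\kappa$, that $\lambda_1\le p\sigma\|X\|$, and that*

$$
(\lambda_i-\lambda_{i+1})\,\Xi(i)\le(1-\eta)\sigma^2\qquad\text{for all }i<p.\tag{3}
$$

*Then, for every $\beta^0\in\mathbb R^p$, we have $\Delta\le\sigma^2(\log p)^C$ with probability at least $1-2/p$.*

The proof is in Appendix A.1. No sparsity is assumed. For comparison, the expected squared prediction error of least squares is $\sigma^2p$.

A large cluster forces many entries of $\beta+g$ into a narrow window. For the solution of a fixed convex problem, a Gaussian change of variables shows that this is very unlikely. The difficulty is to cover all stuck points together, since they depend on the noise. We approximate them by solutions of convex problems with few parameters, and carry the estimate through about $\log\log p$ scales.

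**Remark 2.3.** The proof also shows that a nonzero cluster with ranks $[a,b]$ has at most $b^{2/3}(\log p)^C$ members. This applies to $\beta^*$ itself, even if all entries of $\beta^0$ are equal.

### 2.3 The Threshold

Consider the Benjamini–Hochberg weights with scale $\alpha>0$ and level $q$,

$$
\lambda_i=\alpha\,t(qi/p)=\alpha\,\Phi^{-1}\big(1-qi/(2p)\big).\tag{4}
$$

Let $d_j=(G^{-1})_{jj}^{-1/2}$ be the distance from the $j$-th column of $X$ to the span of the others, so that $\sigma/d_j$ is the $j$-th standard error. Sort these distances as $d_{[1]}\le\dots\le d_{[p]}$ and define

$$
\alpha_*=\sigma\min_{2\le j\le p}d_{[j]}\sqrt{\frac{\log(p/q)}{\log j}}.
$$

**Theorem 2.4 (The Noise Threshold).** *Fix $\kappa\ge1$, $K>0$, and $\eta\in(0,1)$. Consider problems with $p\to\infty$ in which $G$ has condition number at most $\kappa$ and the weights are (4), with $p^{-K}\le q<1$. There are $c,C>0$, depending only on $\kappa,K,\eta$, such that each bound below holds with probability tending to one.*

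*(a) If $\alpha\le(1-\eta)\alpha_*$, then $\Delta\le\sigma^2(\log p)^C$ for any choice of $\beta^0$.*

*(b) If $\alpha\ge(1+\eta)\alpha_*$, then $\Delta\ge\sigma^2p^c$ for some deterministic $\beta^0$.*

*(c) If $q$ is fixed and $\alpha\ge(1+\eta)\sigma d_j$ for at least $\eta p$ indices $j$, then $\Delta\ge c\sigma^2p\log p$ for some deterministic $\beta^0$.*

The proof is in Appendix A.2. The lower bounds are proved for the left side of (2), so the bad stuck points are far from the solution in distance as well as in objective value.

## 3 EXAMPLES

### 3.1 Orthogonal Designs

When $G=I$, the extreme stuck points have a closed form.

**Proposition 3.1.** *Let $G=I$ and $z=X^Ty$, with signs and order chosen so that $z_1>\dots>z_p>0$. Then*

$$
\beta_i^-=\min_{l\le i}(z_l-\lambda_l)_+\qquad\text{and}\qquad\beta_i^+=\max_{l\ge i}(z_l-\lambda_l)_+
$$

*are stuck, and every stuck point satisfies $\beta^-\le\beta\le\beta^+$.*

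The proof is in Appendix A.3. The support of $\beta^-$ is the step-down rejection set for the critical values $\lambda$, and that of $\beta^+$ is the step-up rejection set. For the weights (4) with $\alpha=\sigma$, the largest stuck point thus carries out the Benjamini–Hochberg procedure. The bracketing of Bogdan et al. (2013, Proposition 1.2) therefore extends to all stuck points, and both of its ends are attained.

For fixed $q$ we have $\alpha_*/\sigma\to1$. The failure above this value is easy to see. Fix $\alpha>\sigma$ and let every entry of $\beta^0$ equal $\frac12(\alpha-\sigma)\sqrt{2\log p}$. With high probability $\|z\|_\infty<\lambda_1$, so the algorithm never leaves the origin. Yet $\|z-\beta^*\|_1\le\sum_i\lambda_i=O(p)$, which forces $\|\beta^*\|^2\ge cp\log p$.

### 3.2 Correlated Designs

Let $q$ be fixed. If $G_{jl}=r^{|j-l|}$ with $|r|<1$, then $d_j^2=(1-r^2)/(1+r^2)$ for $1<j<p$. For $r=0.6$, the correlation used in the simulations of Larsson et al. (2023), the threshold is asymptotically about $0.686\,\sigma$. If $X$ has independent $\mathcal N(0,1/n)$ entries and $p/n\to\delta<1$, then $\alpha_*/\sigma\to\sqrt{1-\delta}$ in probability.

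### 3.3 High-Dimensional Designs

Sparsity moves the threshold above the noise level.

**Theorem 3.2.** *Let $X$ have independent $\mathcal N(0,1/n)$ entries. Fix $\theta\in(0,1/2)$, $q\in(0,1/e]$, and $A>(1-\theta)^{-1/2}$, and use the weights (4) with $\alpha=A\sigma$. Let $S$ be a set of $s=\lfloor p^\theta\rfloor$ features, and suppose that $p\to\infty$ and $n/(s\log^2p)\to\infty$. The following bounds hold with probability tending to one.*

*(a) If $A<\theta^{-1/2}$, then $\Delta\le\sigma^2(\log p)^C$ for any choice of $\beta^0$ supported on $S$.*

*(b) If $A>\theta^{-1/2}$, then $\Delta\ge\sigma^2p^c$ for some $\beta^0$ that is supported on $S$ and depends only on $X_S$.*

The proof is in Appendix A.4.

## 4 DISCUSSION

We have shown that the cost of running naive coordinate descent on SLOPE is governed by the size of the weight gaps relative to the noise. Below the threshold, steps that split clusters are needed only to remove a polylogarithmic error. Above it, some addition to single-coordinate steps is needed if the method is to work for every signal and initialization.

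The results are asymptotic, and we have not optimized the exponent $C$. They concern the limit points of the algorithm and give no rate of convergence, so they make no claim about speed relative to existing solvers. The critical window around $\alpha_*$, badly conditioned designs, and problems with $p>n$ outside Theorem 3.2 remain open.

# Supplement

## A PROOFS

By rescaling, we take $\sigma=1$. In Appendices A.1 and A.2 we also take $\|X\|=1$, so that $\kappa^{-1}I\preceq G\preceq I$. Throughout, $p$ is sufficiently large.

*Gaussian concentration* is the fact that an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$. For this and for Dudley's entropy bound, see Boucheron et al. (2013).

Let $\bar t(x)=x^{-1}\int_0^xt=\mathbb E\big[|Z|\,\big|\,|Z|>t(x)\big]$. We use the following standard properties of the normal tail. The function $t$ is convex, and

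$$
-t'(x)=\frac1{x\bar t(x)},\qquad \max\{t(x),\tfrac12\}\le\bar t(x)\le t(x)+1,\qquad t(x)\le\sqrt{2\log(1/x)}.
$$

The gap in the last inequality tends to zero as $x\to0$. Also $\bar t(x)\le t(x/e)$, by Jensen's inequality for the convex function $-\log\mathbb P(|Z|>\cdot)$.

### A.1 Proof of Theorem 2.2

Set $\gamma=\eta/40$ and $z=X^Ty=G(\beta^0+\xi)$. The function $\Xi$ is increasing and $\Xi(k)/k$ is nonincreasing. Since $I\preceq\operatorname{Cov}\xi\preceq\kappa I$,

$$
k\sqrt{2/\pi}\le\Xi(k)\le Ck\sqrt{\log p},\qquad \Xi(k)\ge ck\sqrt{\log p}\ \text{ for }k\le\sqrt p.\tag{5}
$$

For the last bound, Jensen's inequality reduces us to independent standard normal entries. We split these into $k$ groups of size $\lfloor\sqrt p\rfloor$ and take the maximum in each.

Define the *length* and the *cost* of a rank interval $B=[a,b]$ by

$$
\ell(B)=\ell(a,b)=\sum_{i=a}^{b-1}\frac1{\Xi(i)},\qquad w(B)=(b-a+1)\,\ell(B)^2.
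$$

By (5), $\ell(1,p)\le2\log p$.

By Gaussian concentration, with probability at least $1-1/p$,

$$
T_k(\xi)\le\Xi(k)+2\sqrt{\kappa k\log p}\le(1+\gamma/2)\,\Xi(k)+C\log p\quad\text{for all }k.\tag{6}
$$

We work on this event. Let $\mathcal G$ be the set of nonnegative multiples of $p^{-2}$ that lie within $2p^2$ of some $|\beta_j^0|$. It has at most $5p^5$ elements. If $z=G\beta+g$ and $\|g\|_\infty\le\lambda_1\le p$, then $\beta-\beta^0=\xi-G^{-1}g$, so the entries of $\beta$ and $\beta+g$ are within $p^2$ of those of $\beta^0$. Their magnitudes can therefore be rounded up or down to $\mathcal G$ with error at most $p^{-2}$.

#### Blocks and Surrogate Penalties

Let $\beta$ be stuck and set $u=\beta+g$. By Lemma 2.1, $\beta_jg_j\ge0$, and $|\beta_j|>|\beta_l|$ implies $|g_j|\ge|g_l|$. Hence a single permutation sorts all three vectors, and $|u|_{(i)}=|\beta|_{(i)}+|g|_{(i)}$.

The *blocks* of $\beta$ are the rank intervals of its nonzero clusters, together with at most one more. If the zero cluster starts at rank $a$, the additional block is $[a,b]$, where $b$ is the last rank with $b\ge a$ and $|g|_{(b)}\ge\lambda_b$, provided there is one. Outside the blocks, $|\beta|_{(i)}=0$ and $|g|_{(i)}<\lambda_i$. On each block $[a,b]$ we have $\lambda_b\le|g|_{(i)}\le\lambda_a$, so (3) gives

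$$
|u|_{(a)}-|u|_{(b)}\le\lambda_a-\lambda_b\le(1-\eta)\,\ell(a,b).\tag{7}
$$

Write $J=\sum_k(\lambda_k-\lambda_{k+1})T_k$, with $\lambda_{p+1}=0$. Choose at most $m$ disjoint rank intervals $[a_l,b_l]$ and *levels* $c_l\in\mathcal G$. For $a_l\le k<b_l$, replace $T_k(\beta)$ in this sum by $\sum_j(|\beta_j|-c_l)_+$. Let $\mathcal H_m$ be the deterministic family of all penalties so obtained. It has at most $p^{Cm}$ members. Each is convex and invariant under signed permutations, and its subgradients have entries bounded by $\lambda_1$.

For $H\in\mathcal H_m$, let $\beta^H$ minimize $\frac12\beta^TG\beta-z^T\beta+H(\beta)$, and let $u^H=\beta^H+z-G\beta^H$. Then $\beta^H=\operatorname{prox}_H(u^H)$ and

$$
z=u^H-(I-G)\operatorname{prox}_H(u^H).\tag{8}
$$

Since $\|I-G\|\le1-1/\kappa$, the map $z\mapsto u^H$ is a $\kappa$-Lipschitz bijection with Lipschitz inverse.

**Lemma A.1.** *Let $\beta$ be stuck, let $\mathcal R$ be a set of at most $m$ of its blocks, and let $r^2$ be the total cost of the other blocks. Then $\|u^H-u\|\le2\kappa(r+1)$ for some $H\in\mathcal H_m$. Moreover, $P(\beta)-P(\beta^*)\le\frac\kappa2\sum_Bw(B)$, where the sum is over all blocks.*

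*Proof.* After a signed permutation, $\beta$ and $g$ are nonnegative and nonincreasing. Let $\tilde g_i=\lambda_i$ on the blocks outside $\mathcal R$, and $\tilde g_i=g_i$ elsewhere. Then $\|\tilde g-g\|\le r$. Round the entries of $\beta$ down to $\mathcal G$ to obtain $\tilde\beta$. Form $H$ from the blocks in $\mathcal R$, with their rounded values as levels.

We claim that $\tilde g\in\partial H(\tilde\beta)$. For each remaining term $T_k$, take the subgradient with ones in its first $k$ entries. For the terms belonging to $[a,b]\in\mathcal R$, we may take ones before $a$, zeros after $b$, and arbitrary values in $[0,1]$ on $[a,b]$. The weighted sum equals $\lambda_i$ outside the blocks of $\mathcal R$. On such a block it can take any values in $[\lambda_b,\lambda_a]$, in particular $g_i$. Outside all blocks we have $\tilde\beta_i=0$. As $H$ is even in each coordinate, the entry $\lambda_i$ may there be replaced by $g_i\in[0,\lambda_i]$. This proves the claim.

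Thus $\tilde\beta+\tilde g$ is the value of $u^H$ at the data $G\tilde\beta+\tilde g$. These two vectors are within $r+1$ of $u$ and $z$ respectively, which gives the first bound. With $\mathcal R$ empty and no rounding, the same argument gives $\tilde g-g\in\partial P(\beta)$. The second bound follows because $P$ is $\kappa^{-1}$-strongly convex. ∎

#### The Noise Separates the Order Statistics

**Lemma A.2.** *With probability at least $1-2/p$, both (6) and the following statement hold. For every $m\ge1$, every $H\in\mathcal H_m$, and every family of at most $m$ disjoint rank intervals $[a_l,b_l]$ with $\sum_l(|u^H|_{(a_l)}-|u^H|_{(b_l)})\le2\log p$,*

$$
(1-\gamma)\sum_l(b_l-a_l+1)\le(1+\gamma)\sum_l\big(|u^H|_{(a_l)}-|u^H|_{(b_l)}\big)\,\Xi(b_l)+Cm\log^2p.
$$

*Proof.* Fix $H\in\mathcal H_m$ and write $u=u^H$. Fix also a union $\mathcal W$ of at most $m$ closed intervals with endpoints in $\mathcal G$, of measure $|\mathcal W|\le3\log p$. Let $\Pi$ be the coordinate projection onto $\{j:|u_j|\in\mathcal W\}$. Set $N=\operatorname{tr}\Pi$ and $\nu(x)=\#\{j:|u_j|>x\}$.

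*Step 1: the Jacobian.* We show that $M=\nabla_zu$ satisfies, almost everywhere,

$$
\operatorname{tr}(\Pi M)\ge N-2\kappa m.\tag{9}
$$

Partition $\mathbb R^p$ into cells according to the signs of the $\beta_j$ and the order relations among the $|\beta_j|$ and the levels. On each cell, $H$ is affine and $\partial H$ is constant. The preimage of a cell under $\operatorname{prox}_H$ is the sum of the cell and that subdifferential, and so is convex. Almost every $u$ therefore lies in the interior of such a preimage. There $D=\nabla\operatorname{prox}_H(u)$ is the orthogonal projection onto the direction space of the cell. This space is spanned by the signed indicator vectors of the clusters whose magnitude is neither zero nor a level.

By the symmetry of $H$, the magnitude $|\beta^H_j|$ is a nondecreasing function of $|u_j|$ as $j$ varies. Distinct clusters thus occupy disjoint intervals of values of $|u_j|$, and at most $2m$ of them have members both inside and outside $\mathcal W$. The indicator vector $v$ of any other cluster satisfies $\Pi v\in\{0,v\}$. Hence $D\Pi(I-D)$ has rank at most $2m$.

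By (8), $M^{-1}=I-(I-G)D$. This gives $M(I-D)=I-D$ and $DM^{-1}=DGD$. The second identity shows that $DM$ is the pseudoinverse of $DGD$. Since $G\preceq I$, it follows that $D(M-I)D\succeq0$. The first identity gives

$$
M-I=D(M-I)D+(I-D)MD.
$$

Therefore $\operatorname{tr}(\Pi(M-I))\ge\operatorname{tr}(D\Pi(I-D)M)\ge-2m\|M\|$, which is (9).

*Step 2: stretching the windows.* Let $\rho=\gamma/(6\kappa^2\log p)$ and define

$$
f_j(z)=\rho\operatorname{sign}(u_j)\,\big|\mathcal W\cap[0,|u_j|]\big|.
$$

The map $f$ is Lipschitz with constant $\rho\kappa\le1/2$, and its Jacobian is $\rho\Pi M$ almost everywhere. So $z\mapsto z+f(z)$ is a bi-Lipschitz bijection. Changing variables in the integral of the $\mathcal N(G\beta^0,G)$ density gives

$$
\mathbb E\,e^Y=1,\qquad Y=\log\det(I+\rho\Pi M)-f^T\xi-\tfrac12f^TG^{-1}f.
$$

This is a finite-dimensional case of the formula of Ramer (1974), and an exponential form of the identity of Stein (1981). There are at most $p^{Cm}$ pairs $(H,\mathcal W)$. By Markov's inequality and a union bound, with probability at least $1-1/p$ we have $Y\le Cm\log p$ for all $m$ and all pairs.

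We now bound the three terms of $Y$. A real matrix $F$ with $\|F\|\le1/2$ satisfies $\log\det(I+F)\ge\operatorname{tr}F-\|F\|_{\mathrm F}^2$. To see this, apply $\log|1+\mu|\ge\operatorname{Re}\mu-|\mu|^2$ to its eigenvalues. With (9), we get

$$
\log\det(I+\rho\Pi M)\ge\rho(N-2\kappa m)-\rho^2\kappa^2N\ge\rho(1-\gamma)N-2\rho\kappa m.
$$

By (6),

$$
f^T\xi\le\rho\int_{\mathcal W}T_{\nu(x)}(\xi)\,dx\le\rho\Big(1+\frac\gamma2\Big)\int_{\mathcal W}\Xi(\nu(x))\,dx+C\rho\log^2p.
$$

Finally, $\|f\|_\infty\le3\rho\log p$ and $\|f\|_1=\rho\int_{\mathcal W}\nu\le2\rho\int_{\mathcal W}\Xi(\nu)$, so

$$
\tfrac12f^TG^{-1}f\le\tfrac\kappa2\|f\|_\infty\|f\|_1\le\frac{\rho\gamma}2\int_{\mathcal W}\Xi(\nu(x))\,dx.
$$

Combining these bounds and dividing by $\rho$ yields

$$
(1-\gamma)N\le(1+\gamma)\int_{\mathcal W}\Xi(\nu(x))\,dx+Cm\log^2p.\tag{10}
$$

*Step 3: rank intervals.* Apply (10) to the union of the intervals $[|u|_{(b_l)},|u|_{(a_l)}]$, each rounded outward to $\mathcal G$. Then $N\ge\sum_l(b_l-a_l+1)$, and $\nu\le b_l$ on the $l$-th unrounded interval. The rounding adds at most $2/p$ to the measure, and so at most $2\Xi(p)/p\le C$ to the integral. ∎

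The rest of the proof is deterministic on the event of Lemma A.2. Fix any stuck point $\beta$, with $u=\beta+g$. Call a rank interval $[a,b]$ *short* if $b\le(1+\gamma)a$, and *long* otherwise. Call it *compressed* if

$$
|u|_{(a)}-|u|_{(b)}\le(1-\eta/2)\,\ell(a,b).
$$

Every block is compressed, by (7). A short interval has length at most $2\gamma<1/2$, and there are at most $C\log p$ long blocks.

**Lemma A.3.** *Let $\mathcal R$, $m$, and $r$ be as in Lemma A.1. Any family of at most $m$ disjoint, short, compressed intervals, each of length at most $\delta$, has total cost at most $C(1+r^2)+C\delta^2m\log^2p$.*

*Proof.* Discard the intervals of length zero, and take $H$ from Lemma A.1. Put $e_i=|u|_{(i)}-|u^H|_{(i)}$. Sorting is nonexpansive, so $\|e\|^2\le C(1+r^2)$. The intervals $B$ with $\sum_{i\in B}e_i^2>\gamma^3w(B)$ therefore have total cost at most $C(1+r^2)$.

Let $B=[a,b]$ be one of the remaining intervals, with $k$ ranks and length $\ell$. At least $(1-\gamma)k$ of its ranks satisfy $|e_i|\le\gamma\ell$. If $a'$ and $b'$ are the first and last of these, then

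$$
b'-a'+1\ge(1-\gamma)k,\qquad |u^H|_{(a')}-|u^H|_{(b')}\le(1-\eta/2+2\gamma)\,\ell.
$$

Also $\ell\,\Xi(b')\le k\,\Xi(b)/\Xi(a)\le(1+\gamma)k$. The lengths sum to at most $2\log p$, so Lemma A.2 applies to the intervals $[a',b']$ and gives

$$
\big[(1-\gamma)^2-(1+\gamma)^2(1-\eta/2+2\gamma)\big]\sum k\le Cm\log^2p.
$$

The bracket is at least $\eta/2-7\gamma\ge\eta/4$. The remaining intervals have total cost at most $\delta^2\sum k$, which proves the lemma. ∎

#### Short Blocks

For $\delta\le1/2$, let $W(\delta)$ be the total cost of the short blocks of length at most $\delta$. Let $\mathcal R$ consist of the long blocks and the blocks of length greater than $\delta^2$. We may take $m\le C\delta^{-2}\log p$, and $r^2=W(\delta^2)$. Lemma A.3, applied to the short blocks with lengths in $(\delta^2,\delta]$, gives

$$
W(\delta)\le C\,W(\delta^2)+C\log^3p.
$$

Trivially $W(\delta)\le p\delta^2\le1$ for $\delta\le1/p$. Starting from $1/2$, this range is reached after $\lceil\log_2\log_2p\rceil$ squarings. Hence the total cost of all short blocks is $W(1/2)\le(\log p)^C$.

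#### Long Blocks

Now let $\mathcal R$ consist of the long blocks only. Then $m\le C\log p$ and $r^2\le(\log p)^C$. By Lemma A.3, every short compressed interval has cost at most $(\log p)^C$.

By (5), an interval $[i,i']$ with $1+\gamma/4\le i'/i\le1+\gamma$ has cost at least $ci/\log p$. It is therefore not compressed once $i\ge i_0$, for a suitable $i_0=\lceil(\log p)^C\rceil$. Any interval $[i,b]$ with $i\ge i_0$ and $b\ge(1+\gamma)i$ can be cut into consecutive intervals of this kind with shared endpoints. Summing over them gives

$$
|u|_{(i)}-|u|_{(b)}>(1-\eta/2)\,\ell(i,b).\tag{11}
$$

Let $[a,b]$ be a long block. By (7) and (11), $a<i_0$. If $b\ge(1+\gamma)i_0$, the same two inequalities give

$$
(1-\eta/2)\,\ell(i_0,b)\le(1-\eta)\big(\ell(1,i_0)+\ell(i_0,b)\big),
$$

so $\ell(i_0,b)\le(2/\eta)\,\ell(1,i_0)$. By (5), the left side is at least $c\log(b/i_0)/\sqrt{\log p}$ and the right side is at most $C\log i_0/\sqrt{\log p}$. Thus $b\le i_0^C$ in every case.

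The long blocks consequently have total cost at most $i_0^C(2\log p)^2$. The cost of all blocks is then at most $(\log p)^C$, and the second bound of Lemma A.1 proves the theorem. Remark 2.3 follows from $w([a,b])\ge(b-a)^3/\Xi(b)^2$ and (5). ∎

### A.2 Proof of Theorem 2.4

Put $Q=p/q$. We have $\kappa^{-1}\le d_j^2\le1$ and $\alpha_*\le\sqrt{1+K}$.

#### Part (a)

We verify the hypotheses of Theorem 2.2. Clearly $\lambda_1\le p$. Relabel the features so that $d_j=d_{[j]}$. The standard deviation $s_j=\alpha_*/d_j$ of $\alpha_*\xi_j$ satisfies $s_j\le C$ and $s_j^2\log j\le\log Q$. Let $\gamma=\eta/4$ and $\tau=(1+\gamma)t(i/Q)$. Then

$$
\alpha_*\Xi(i)\le i\tau+\sum_j\mathbb E(s_j|Z|-\tau)_+.
$$

For $j\ge Q^{1-\gamma}$ we have $s_j\le1+\gamma$. There are at most $Q$ such terms, and together with $i\tau$ they contribute at most $(1+\gamma)\,i\,\bar t(i/Q)$.

Each remaining term is at most $Ce^{-\tau^2/(2s_j^2)}\le Cj^{-\omega}$, where $\omega=\tau^2/(2\log Q)$. If $i\ge Q^{1-\gamma/2}$, their sum is at most $CQ^{1-\gamma}=o(i)$. Otherwise $t(i/Q)\to\infty$ uniformly, and $\omega\ge(1+\gamma)(1-\log i/\log Q)$. For $j<Q^{1-\gamma}$ this gives $j^{-\omega}\le i\,j^{-1-\gamma}$, so the sum is $O(i)$.

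In both cases the sum is $o(i\,\bar t(i/Q))$. Hence $\alpha_*\Xi(i)\le(1+2\gamma)\,i\,\bar t(i/Q)$ for all $i$. By convexity of $t$, we also have $\lambda_i-\lambda_{i+1}\le\alpha/(i\,\bar t(i/Q))$. Therefore

$$
(\lambda_i-\lambda_{i+1})\,\Xi(i)\le(1+2\gamma)\,\alpha/\alpha_*\le1-\eta/2,
$$

and Theorem 2.2 applies.

#### Parts (b) and (c)

We use the paving theorem (Marcus et al., 2015). For every $\delta>0$ there is an integer $r$ such that the index set of any real symmetric matrix $F$ with zero diagonal can be partitioned into $r$ sets, on each of which the principal submatrix has norm at most $\delta\|F\|$.

**Lemma A.4.** *Fix $\gamma\in(0,1/4)$. There is $c_0>0$, depending on $\gamma$ and $\kappa$, with the following property. Let $N\le p$ tend to infinity, let $d=d_{[N]}$, and let $1\le m\le c_0N$. For some deterministic $\beta^0$, with probability tending to one, there is a stuck point with*

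$$
\frac{T_m(g)}m\ge\lambda_1-d\Big(\sqrt{2\log N}-\sqrt{2\log(N/m)}\Big)-15\gamma d\sqrt{\log N}.\tag{12}
$$

*Proof.* *Step 1: a nearly independent subset.* Among the $N$ features with the smallest $d_j$, a constant fraction have values $(G^{-1})_{jj}$ within $\gamma/4$ of each other. By paving, these contain a set $\mathcal I$ of size at least $c_0N$ on which the off-diagonal part of $G^{-1}$ has norm at most $\gamma/4$.

Replace $d$ by $\max_{j\in\mathcal I}d_j$, which only strengthens (12), and relabel so that $\mathcal I$ comes first. Then $\Sigma=((G^{-1})_{\mathcal I\mathcal I})^{-1}$ satisfies $\|\Sigma-d^2I\|\le\gamma d^2$, and $\zeta=\Sigma\xi_{\mathcal I}$ has law $\mathcal N(0,\Sigma)$.

*Step 2: a capped problem.* For $x\in\mathbb R^{\mathcal I}$, let

$$
v(x)=\operatorname*{arg\,min}_{v\le0}\Big\{\tfrac12v^T\Sigma v-x^Tv+\sum_{i\le|\mathcal I|}\lambda_iv_i^{\downarrow}\Big\},
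$$

where $v^\downarrow$ is the decreasing rearrangement of the signed entries. The problem is strongly convex, and $e(x)=(\Sigma-d^2I)v(x)$ is $2\gamma$-Lipschitz. Set

$$
\mu=\lambda_1-d\sqrt{2\log N}-7\gamma d\sqrt{\log N}.
$$

By the contraction principle, some $x_0$ satisfies $x_0-\mathbb E\,e(x_0+\zeta)=\mu\mathbf 1$. Write $v$ and $e$ for the values at $x_0+\zeta$, and define $g_{\mathcal I}=x_0+\zeta-\Sigma v$. Then

$$
g_{\mathcal I}+d^2v=\mu\mathbf 1+\zeta-(e-\mathbb Ee).\tag{13}
$$

Three bounds hold with probability tending to one.

1. We have $\|e-\mathbb Ee\|_\infty\le6\gamma d\sqrt{\log N}$, since each entry of $e$ is a $3\gamma d$-Lipschitz function of a standard Gaussian vector.
2. We have $\max_j\zeta_j\le d\sqrt{2\log N}+\gamma d\sqrt{\log N}$, by a union bound.
3. The mean of the $m$ largest entries of $\zeta$ is at least $d\sqrt{2\log(N/m)}-2\gamma d\sqrt{\log N}$. Indeed, its variance is bounded. Since $\Sigma\succeq(1-\gamma)d^2I$, Jensen's inequality and a split into $m$ groups bound its expectation below by $(1-\gamma)d\sqrt{2\log(N/m)}-C$.

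By (13) and the first two bounds, $g_j\le\lambda_1$ whenever $v_j=0$. Since $v\le0$, the first and third bounds give (12) for $g_{\mathcal I}$.

*Step 3: the signal.* Set $g_j=\lambda_j$ for $j\notin\mathcal I$, and define $\beta=\beta^0+\xi-G^{-1}g$. Then $g=X^T(y-X\beta)$, as required. For a large number $L$, choose

$$
\beta^0_{\mathcal I}=Lp\mathbf 1+\Sigma^{-1}x_0+(G^{-1})_{\mathcal I\mathcal I^c}\lambda_{\mathcal I^c},\qquad \beta^0_j=L(p+1-j)\quad(j\notin\mathcal I).
$$

Substitution gives $\beta_{\mathcal I}=Lp\mathbf 1+v$. The law of $\beta-\beta^0$ does not depend on $L$. If $L$ is large enough, then with probability at least $1-1/p$ all entries of $\beta$ are positive and each $j\notin\mathcal I$ is a singleton cluster of rank $j$. These coordinates satisfy Lemma 2.1.

Let $j\in\mathcal I$ lie in a cluster with ranks $[a,b]$. Optimality of $v$ under a decrease of $v_j$ gives $g_j\ge\lambda_b$. If $v_j<0$, optimality under an increase gives $g_j\le\lambda_a$. If $v_j=0$, then $a=1$, and $g_j\le\lambda_1$ by Step 2. So $\beta$ is stuck. ∎

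Let $\bar\lambda_m$ be the mean of $\lambda_1,\dots,\lambda_m$. The vector $g^*=X^T(y-X\beta^*)$ is a subgradient of $J$, so $T_m(g^*)\le m\bar\lambda_m$. Hence

$$
\|X(\beta-\beta^*)\|\ge\|g-g^*\|\ge\sqrt m\,\big(T_m(g)/m-\bar\lambda_m\big).\tag{14}
$$

Since $\bar\lambda_m\le\alpha\bar t(m/Q)$, we also have

$$
\lambda_1-\bar\lambda_m\ge\alpha\Big(\sqrt{2\log Q}-\sqrt{2\log(Q/m)}-2\Big).\tag{15}
$$

We apply Lemma A.4 with $\gamma=\eta^2/200$.

For (b), let $N$ attain the minimum in the definition of $\alpha_*$. Comparison with $j=p$ shows that $N\ge p^{1/\kappa}$. Take $m=\lfloor N^{\eta/2}\rfloor$. By (15),

$$
\lambda_1-\bar\lambda_m\ge(1-o(1))\frac{\alpha\log m}{\sqrt{2\log Q}}\ge(1+\eta-o(1))\frac{d\log m}{\sqrt{2\log N}}.
$$

On the other hand,

$$
\sqrt{2\log N}-\sqrt{2\log(N/m)}\le\frac{\log m}{\sqrt{2\log(N/m)}}\le\Big(1+\frac\eta2\Big)\frac{\log m}{\sqrt{2\log N}}.
$$

So (12) gives

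$$
\frac{T_m(g)}m-\bar\lambda_m\ge\Big(\frac{\eta^2}{4\sqrt2}-15\gamma-o(1)\Big)d\sqrt{\log N}\ge c\sqrt{\log p}.
$$

By (14) and (2), $\Delta\ge cm\log p\ge p^c$.

For (c), take $N=\lceil\eta p\rceil$ and $m=\lfloor c_0N\rfloor$, so that $d\le\alpha/(1+\eta)$. Then (12) and (15) give

$$
\frac{T_m(g)}m-\bar\lambda_m\ge(\alpha-d)\sqrt{2\log p}-15\gamma d\sqrt{\log p}-O(\alpha)\ge c\sqrt{\log p}.
$$

By (14) and (2), $\Delta\ge cp\log p$. ∎

### A.3 Proof of Proposition 3.1

Here $\beta+g=z$, so every stuck point is nonnegative and nonincreasing. Put $v_i=z_i-\lambda_i$. By Lemma 2.1, such a vector is stuck exactly when $v_a\le c\le v_b$ for each cluster with ranks $[a,b]$ and value $c>0$, and $v_a\le0$ if the zero cluster starts at $a$. These inequalities imply $\beta^-\le\beta\le\beta^+$.

On a positive cluster of $\beta^-$ we have $c=v_a\le v_b$. On a positive cluster of $\beta^+$ we have $v_a\le v_b=c$. In both cases $v_a\le0$ at the start of the zero cluster, so both points are stuck. ∎

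### A.4 Proof of Theorem 3.2

The problem restricted to $S$ has $s$ features and weights of the form (4), with level $qs/p$. The singular values of $X_S$ tend to one, so its threshold is $(1+o(1))\sqrt{\log(p/q)/\log s}\to\theta^{-1/2}$. By Theorem 2.4, it suffices to show that, with probability tending to one, the stuck points of the full problem are exactly those of the restricted problem padded with zeros. Since minimizers are stuck, the two problems then have the same $\Delta$.

Condition on $X_S$ and $\varepsilon$, and write $G_S=X_S^TX_S$. We may assume that $\|G_S-I\|\le1/2$, that $\|\varepsilon\|^2\le(1+o(1))n$, and that $\|G_S^{-1}X_S^T\varepsilon\|_\infty\le\log p$.

*Step 1: a family of fits on $S$.* Let $\Psi$ be the set of odd, nondecreasing, 1-Lipschitz functions bounded by $\lambda_1$. The use of such scalar maps follows Hu and Lu (2019). For $\psi\in\Psi$, applied entrywise, the contraction principle gives a unique solution $u^\psi$ of

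$$
u=X_S^Ty-(G_S-I)(u-\psi(u)).
$$

Let $\beta^\psi$ equal $u^\psi-\psi(u^\psi)$ on $S$ and zero elsewhere, and let $g^\psi=X^T(y-X\beta^\psi)$. Then $g_S^\psi=\psi(u^\psi)$ and

$$
y-X\beta^\psi=\varepsilon^\perp+v^\psi,\qquad v^\psi=X_SG_S^{-1}g_S^\psi,
$$

where $\varepsilon^\perp$ is the component of $\varepsilon$ orthogonal to the columns of $X_S$.

Each entry of $u^\psi$ lies within $p$ of the corresponding $\beta_j^0$. Let $U$ be the union of these $s$ intervals. If $|\psi-\psi'|\le\delta$ on $U$, the contraction gives $\|u^\psi-u^{\psi'}\|\le\delta\sqrt s$, and so $\|v^\psi-v^{\psi'}\|\le3\delta\sqrt s$.

Round $\psi$ to multiples of $\delta$ at the points of a $\delta$-net of $U$. The result is a monotone sequence with at most $Cp^2/\delta$ entries and $C\lambda_1/\delta$ unit steps. So the metric entropy of $\Psi$ on $U$ at scale $\delta\le\lambda_1$ is at most $C(\lambda_1/\delta)\log(p/\delta)$. For a column $X_j$ with $j\notin S$, Dudley's bound gives

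$$
\mathbb E\sup_\psi|X_j^Tv^\psi|\le C\sqrt{\frac sn}\int_0^{\lambda_1}\sqrt{\frac{\lambda_1}\delta\log\frac p\delta}\,d\delta\le C\lambda_1\sqrt{\frac{s\log p}n}=o(1).
$$

Since $\|v^\psi\|\le2\lambda_1\sqrt s$, Gaussian concentration gives a bound of the same order for all $j\notin S$ at once, with probability tending to one.

*Step 2: the correlations outside $S$.* We claim that, with probability tending to one,

$$
T_i(g^\psi_{S^c})<i\,\lambda_{s+i}\qquad\text{for all }\psi\in\Psi\text{ and }1\le i\le p-s.\tag{16}
$$

The variables $X_j^T\varepsilon^\perp$, $j\notin S$, are independent centered normals with variance at most $1+o(1)$. By Step 1, they differ from the $g_j^\psi$ by $o(1)$ uniformly. Choose $\theta<\theta'<1-A^{-2}$.

For $i\le p^{\theta'}$, we have $T_i(g^\psi_{S^c})/i\le(1+o(1))\sqrt{2\log p}$, whereas $\lambda_{s+i}\ge(A-o(1))\sqrt{2(1-\theta')\log p}$, which is larger.

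For $i>p^{\theta'}$, note that the expectation of $T_i$ for $p$ standard normals is at most $i\,t(i/p)+p\,\mathbb E(|Z|-t(i/p))_+=i\,\bar t(i/p)$. Gaussian concentration and $q\le1/e$ then give

$$
T_i(g^\psi_{S^c})/i\le(1+o(1))\,\bar t(i/p)\le(1+o(1))\,t(qi/p)=(1+o(1))\,\lambda_{s+i}/A.
$$

Since $A>1$, this proves (16).

*Step 3: the stuck points.* Let $\beta$ be stuck for the full problem. The vectors $\beta$ and $g$ have compatible signs and order, so linear interpolation gives a $\psi\in\Psi$ with $g=\psi(\beta+g)$. Now

$$
\sum_j(g_j-g_j^\psi)(\beta_j-\beta_j^\psi)=-\|X(\beta-\beta^\psi)\|^2\le0.
$$

The terms with $j\in S$ are nonnegative, because $\psi$ and $x\mapsto x-\psi(x)$ are both nondecreasing. Let $i(x)=\#\{j\notin S:|\beta_j|>x\}$. By Lemma 2.1, each coordinate counted by $i(x)$ has $|g_j|\ge\lambda_{s+i(x)}$. Therefore

$$
\int_0^\infty i(x)\,\lambda_{s+i(x)}\,dx\le\sum_{j\notin S}g_j\beta_j\le\sum_{j\notin S}g_j^\psi\beta_j\le\int_0^\infty T_{i(x)}(g^\psi_{S^c})\,dx.
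$$

By (16), this forces $\beta_{S^c}=0$, and $\beta_S$ is then stuck for the restricted problem.

Conversely, a padded stuck point of the restricted problem equals $\beta^\psi$ for its own interpolating function $\psi$. The case $i=1$ of (16) gives $|g_j|<\lambda_{s+1}$ outside $S$. By Lemma 2.1, it is stuck for the full problem. ∎
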